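# Limits of Correcting Adjacent Switch Errors in Compressed Sensing Based Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative group testing infers the loads of $p$ samples, at most $s$ of them positive, from $n$ pooled tests. Banerjee, Srivastava, Saunderson and Rajwade recently showed that mistakes in pool preparation, such as exchanging two adjacent samples, can be corrected from the test results. We determine how many such exchanges a non-adaptive design can survive in the worst case. We consider nonnegative signals whose positives are more than a sufficiently large constant apart, as is typical when $s^2\ll p$. Methods that treat faulty pools as arbitrary outliers are limited to a fraction $1/4$ of faulty pools. For adjacent exchanges we prove that the limit is $1/3$. Every smaller fraction is attained with a polynomial-time decoder, provided the noise is at most a small multiple of $1/s$ times the least load. Passing $1/4$ has a price: a design serving all such signals then needs as many tests as a disjunct matrix, up to constants in the parameters. For large $s\le p^{1/3}$, this number lies between order $s^2\log p/\log s$ and order $s^2\log p$, whereas $O(s\log p)$ tests suffice below $1/4$. On a periodic square plate with four neighbours per well, the limit for large $s$ is $3/10$.

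## I. Introduction

### A. Compressed Sensing Based Group Testing

A pooling matrix $B\in\{0,1\}^{n\times p}$ prescribes which samples enter each pool. In the quantitative setting, a test reports the total load of its pool. The load vector $\beta^*\ge0$ is sparse, so compressed sensing can recover it from far fewer than $p$ tests. All designs in this paper are non-adaptive.

### B. Errors in Group Membership Specifications

If the pools are prepared incorrectly, the results are

$$z=\widetilde B\beta^*+\eta, \tag{1}$$

where $\eta$ is noise and the unknown matrix $\widetilde B$ differs from $B$ in at most $r$ *faulty* rows. Banerjee et al. [1] call these differences model mismatch errors (MMEs).

**Adjacent Switch Model (ASM):** In this model from [1], the samples are arranged in a cycle, and a faulty row has two adjacent entries exchanged. We let the faulty rows and the exchanges be chosen in the worst way, and we do not reveal them to the decoder. We write $\zeta$ for the permitted fraction of faulty pools, so that $r=\lfloor\zeta n\rfloor$.

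### C. Existing Methods for Detecting and Correcting MMEs

Faulty pools are detected in [2] by debiasing the Robust Lasso [14]. In [1], each flagged row is replaced by the admissible row with the least absolute prediction error (APE). Theorem 1 of [1] concerns i.i.d. Bernoulli designs and uses order $s^2\log p$ tests when all faulty rows have been flagged. Without that guarantee, its Remark 5 asks for order $(s+r)^2\log p$ tests, which permits $r=O(\sqrt{n/\log p})$.

A constant fraction of arbitrary outliers can be handled by $\ell_1$ decoding, whose threshold for Gaussian matrices is about $0.239$ [7], [12]. For binary matrices, no method based on arbitrary outliers can pass $1/4$ as $p\to\infty$. Indeed, by Plotkin's bound [15], some two columns differ in at most $\frac{p}{2(p-1)}n$ rows.

Random omissions from Boolean pools are studied in [5]. Codes for adjacent transpositions [3], [11] protect against exchanges *within* a codeword. An ASM error instead exchanges symbols between two neighbouring columns of $B$. We know of no earlier bound on the number of ASM errors that an optimal design can tolerate.

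### D. Contributions of this paper

For ASM errors, spaced positives, noiseless tests and large $s\le p^{1/3}$, we obtain the following numbers of tests.

| Faulty fraction | One design for all signals | Random design, fixed support |
|---|---|---|
| $\zeta<1/4$ | $O(s\log p)$ (standard) | $O(s\log p)$ (standard) |
| $1/4<\zeta<1/3$ | $\Omega(s^2\log p/\log s)$ and $O(s^2\log p)$ | $O(s\log p)$ |
| $\zeta>1/3$ | impossible | impossible for some supports |

The lower bounds apply to every binary matrix. The middle row is out of reach of i.i.d. Bernoulli designs, so we construct a different design and an efficient decoder. We also show that the limit $1/3$ fails without spacing.

The proofs cover other sample layouts. If every sample has $q-1$ neighbours and assumption **L** below holds, the limit for large $s$ is $(q+1)/(4q)$.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. The support of $\beta^*$ is $S$, and $\beta_{\min},\beta_{\max}$ are its extreme nonzero entries. Binary vectors are identified with sets.

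A binary matrix is *$d$-disjunct* [13] if no column is contained in the union of at most $d$ others. Let $t(d,p)$ be the least number of rows of such a matrix with $p$ columns. It is known [8], [10] that

$$t(d,p)=O(d^2\log p),\qquad t(d,p)=\Omega\!\left(\frac{d^2\log p}{\log d}\right)\quad\text{for } d\ge2,\ p\ge d^3. \tag{2}$$

## II. Techniques for Correction of Adjacent Switch Errors

### A. Problem Setup

The samples occupy the sites of $\Gamma=\mathbb Z_N^D$, where $p=N^D$. Distances are measured in the cyclic sup-norm. Fix a finite symmetric set $Q\subset\mathbb Z^D$ containing $0$ and the unit vectors, and put $q=|Q|$ and $w=\max_{x\in Q}\|x\|_\infty$. Distinct sites are *neighbours* if their difference lies in $Q$. A faulty row has the entries at one pair of neighbours swapped.

- **L (Layout):** There is an abelian group $H$ and a homomorphism $\chi:\mathbb Z^D\to H$ that maps $Q$ bijectively onto $H$.

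We call $\chi(x)$ the *colour* of $x$. The number $q$ is odd, and we set

$$\zeta_Q=\frac{q+1}{4q}.$$

| Layout | $\chi$ | $\zeta_Q$ |
|---|---|---|
| ASM: $Q=\{-1,0,1\}$ | $x\bmod 3$ | $1/3$ |
| Cycle, swaps within distance $w$ | $x\bmod (2w+1)$ | $(w+1)/(4w+2)$ |
| Plate, four neighbours | $(x_1+2x_2)\bmod 5$ | $3/10$ |
| Plate, eight neighbours | $(x_1,x_2)\bmod 3$ | $5/18$ |

**Definition 1 (Spaced signals).** The class $\mathcal S(s,\ell)$ consists of the nonnegative signals with at most $s$ positives, any two of which are more than $\ell$ apart. ∎

A uniformly random support violates this condition with probability at most $s^2(2\ell+1)^D/p$. For fixed $\ell$, this tends to zero in the regime $s^2\log p\lesssim n\ll p$ of [1].

**Definition 2 (Correcting matrices).** Two distinct signals are *confusable* if they can produce the same noiseless results, each with at most $r$ faulty rows. We write $n^*(s,\ell,\zeta)$ for the least $n$ such that some $n\times p$ matrix has no confusable pair in $\mathcal S(s,\ell)$ with $r=\lfloor\zeta n\rfloor$. If there is no such $n$, then $n^*=\infty$. ∎

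### B. Pooling Design

Fix $\zeta=\zeta_Q-\epsilon$ with $\epsilon>0$, and write $Q_2=Q+Q$. The design has two parts. The first locates every positive approximately, even if all its pools are faulty. The second then only needs to separate nearby sites, which is how it escapes Plotkin's bound.

**Locating pools:** Take a binary matrix $T$ with rows $T_1,\dots,T_{n_1}\subseteq\Gamma$, and use the pools $T_i+Q$. Row $i$ *isolates* a site $a$ if

$$a\in T_i\quad\text{and}\quad T_i\cap(S+Q_2)\subseteq\{a\}.$$

We say that $T$ *suits* $S$ if every site is isolated by some row.

**Resolving pools:** These come in $M$ independent batches and depend on constants $h$ and $L$. A batch is drawn as follows.

1. Choose a uniform origin $o\in\Gamma$, and write each site as $o+x$ with $x\in\{0,\dots,N-1\}^D$. Sites with equal coordinatewise values of $\lfloor x/L\rfloor$ form a *block*.
2. Give each block an independent uniform pair $(u,g)\in[h]\times H$. Its site $o+x$ receives the *label* $(u,g+\chi(x))$. We call $u$ its *bucket*.
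3. For every tuple $(\pi_1,\dots,\pi_h)$ of subsets of $H$ of size $(q\pm1)/2$, pool the sites whose label $(u,g')$ satisfies $g'\in\pi_u$.

The intended results of batch $i$ are $G\Phi_i\beta^*$. Here $\Phi_i$ adds up the loads carrying each label, and $G$ is a fixed binary matrix with $hq$ columns.

Let $Y\subset\mathbb R^{[h]\times H}$ be the space of arrays that sum to zero in each bucket. Lemma 3 gives a constant $\kappa=\kappa(h,q)>0$ such that, for every $y\in Y$,

$$\text{at least a fraction }2\zeta_Q\text{ of the entries of }Gy\text{ have modulus at least }\kappa\|y\|. \tag{3}$$

### C. Algorithm: Locating the Positives

Suppose that $\|\eta\|_\infty\le\nu$, where $\nu\ge0$ is known. From the locating pools compute

$$f(a)=\min_{i:\,a\in T_i}z_i,$$

as in the Count-Min sketch [6]. Group the sites with $f(a)>\nu$ into *clusters* by joining sites at distance at most $4w$. For each cluster $C$, put $\mu_C=\max_{a\in C}f(a)$ and choose an *anchor* $a_C\in C$. The *box* of $C$ is $a_C+\{-4w,\dots,4w\}^D$. A site $a$ in this box has *local colour* $\chi(a-a_C)$.

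Let $V$ be the space of vectors supported on the boxes and summing to zero on each box. For a vector $v$ supported on the boxes, let $\bar v_C\in\mathbb R^H$ list its sums over the local colours of the box of $C$. If $v\in V$, then $\bar v$ lies in

$$X=\{(x_C)_C:\ \text{each }x_C\in\mathbb R^H\text{ sums to zero}\}.$$

Define a linear map $\Psi_i:X\to Y$ as follows. If $a_C$ has label $(u,g)$ in batch $i$, then $x_C(g')$ is added to coordinate $(u,g+g')$.

### D. Algorithm: Resolving the Positions

A *placement* puts the load $\mu_C$ on one site of each cluster $C$. If there are no clusters, the output is zero.

> **Algorithm 1.**
>
> Let $\gamma$ be the placement on the anchors, and let $\rho=\sqrt2\|\mu\|$. While $\rho\ge\sqrt2\min_C\mu_C$, repeat the following steps.
>
> 1. Put $\tau=(s+1)\nu+\epsilon\kappa\rho/20$. Let $u_i$ be the results of batch $i$ minus $G\Phi_i\gamma$.
> 2. Choose $\hat y_i\in Y$ to minimize the fraction $\hat e_i$ of entries of $u_i-G\hat y_i$ with modulus above $\tau$. Put $\alpha_i=\max(0,1-\hat e_i/\zeta_Q)$.
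> 3. Choose $\hat x\in X$ to minimize $\frac1M\sum_i\alpha_i\|\hat y_i-\Psi_i\hat x\|$ up to additive error $\tau/\kappa$.
> 4. In every cluster, move the load to a site whose local colour maximizes $\bar\gamma_C+\hat x_C$ among the sites of $C$. Put $\rho=10\tau/(\epsilon\kappa)$.
>
> Return $\hat\beta=\gamma$.

Step 2 consists of problems of constant size, and Step 3 is a second-order cone program. The weights follow Forney's generalized minimum distance decoding [9]. The random labels adapt CountSketch [4]. The strength of sum-of-norms decoding for long blocks is known from [16].

## III. Theoretical Results

Assumption **L** is in force throughout, and $0<\zeta\le1$. Constants may depend on $Q$, $\zeta$ and $\ell$, but not on $s$ or $p$.

### A. The Largest Correctable Fraction

**Theorem 1.**

1. In the ASM with $p\ge3$, suppose that $n\le3r+1$. Then among any three consecutive sites, some two support confusable unit signals.
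2. For any layout, any $\ell$ and any $\zeta>\zeta_Q$, we have $n^*(s,\ell,\zeta)=\infty$ for all sufficiently large $s$ and $p$. ∎

**Remarks:**

1. In case (1), every deterministic decoder can be made to fail at a third of the possible positions of a single positive. Randomizing the design therefore does not help.
2. An i.i.d. Bernoulli$(\theta)$ design already fails for $\zeta>\theta(1-\theta)$. Two neighbouring columns differ in $(2\theta(1-\theta)+o(1))n$ rows with high probability. Swapping them in half of these rows for one unit signal, and in the other half for the other, gives equal results.

### B. The Number of Tests Beyond One Quarter

**Theorem 2.** For every $\zeta>1/4$ and every $\ell$, there is $c>0$ such that, for all sufficiently large $s$ and $p$,

$$n^*(s,\ell,\zeta)\ \ge\ t(\lfloor cs\rfloor,\lfloor cp\rfloor).$$

This holds even if every load is known to be $0$ or $1$. In particular, $n^*=\Omega(s^2\log p/\log s)$ when $p\ge s^3$. ∎

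**Remarks:**

1. For $\zeta<1/4$, a standard argument gives $n^*=O(s\log p)$. A Bernoulli$(1/2)$ row $b$ has $P(bv=0)\le1/2$ for each $v\ne0$. Apply the VC inequality [17] on every support of size $2s$. With $O(s\log p)$ rows, $Bv$ then has more than $2r$ nonzero entries for every nonzero $2s$-sparse $v$.
2. Theorem 2 concerns one matrix serving all signals. Theorem 1 of [1] concerns a fixed signal, and that case is covered by Theorem 3(2).

### C. Attaining the Limits

**Theorem 3.** For every $\zeta<\zeta_Q$ there are constants $\ell$ and $C_0$ with the following property for all sufficiently large $p$ and all $s\le p$. Suppose that

$$\beta^*\in\mathcal S(s,\ell),\qquad \|\eta\|_\infty\le\nu,\qquad \beta_{\min}\ge C_0s\nu,$$

and that at most $\zeta n$ pools are faulty. Say that decoding succeeds if $\hat\beta$ has support $S$ and $\|\hat\beta-\beta^*\|_\infty\le\nu$.

1. There is a design with $n=O(t(q^2s,p))=O(s^2\log p)$ for which Algorithm 1 succeeds on every such input.
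2. There is a random design with $n=O(s\log p)$ such that, for each fixed $S$, with probability at least $1-2/p$, Algorithm 1 succeeds on every such input with support $S$.

The running time is polynomial in $n$, $p$ and $\log(\beta_{\max}/\beta_{\min})$. ∎

Thus, for $1/4<\zeta<\zeta_Q$, a sufficiently large constant $\ell$, and large $s$ and $p$,

$$t(\lfloor cs\rfloor,\lfloor cp\rfloor)\ \le\ n^*(s,\ell,\zeta)\ \le\ O\big(t(q^2s,p)\big).$$

The remaining factor $\log s$ is the classical gap in (2).

The matrix itself can now be corrected by the APE rule of [1]. Let $\mathcal C_i$ consist of row $i$ of $B$ and its single swaps. The rule selects $\hat b_i\in\mathcal C_i$ minimizing $|z_i-\hat b_i\hat\beta|$. A swap of two negative samples is invisible, so the target is the restriction of the true row $\tilde b_i$ to $S$.

**Corollary 1.** Let $\zeta$, $\ell$, $s$ and $p$ be as in Theorem 3, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. There are a constant $C_1$, a design with $O(s^2\log p)$ pools and a polynomial-time estimate $\hat\beta$ with the following property. Suppose that $\beta^*\in\mathcal S(s,\ell)$, that $\beta_{\min}\ge C_1s\sigma\sqrt{\log p}$, and that at most $\zeta n$ pools are faulty. Let $k>0$, and suppose that

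$$|(\bar b-\tilde b_i)\beta^*|\ge2(k+1)\sigma$$

for every $\bar b\in\mathcal C_i$ that differs from $\tilde b_i$ on $S$. Then $\hat b_i$ agrees with $\tilde b_i$ on $S$ with probability at least $1-2e^{-k^2/2}-p^{-2}$. ∎

The displayed margin is that of assumptions A1 and A2 in [1]. Our condition on $\beta_{\min}$ is stronger than A1.

### D. The Role of Spacing

The setup of [1] requires the nonzero loads to be distinct. This cannot replace spacing.

**Theorem 4.** Consider the ASM with $p>s\ge63$, and let $m$ be the largest odd integer not exceeding $s/21$. If

$$r\ge\Big(\frac14+\frac1{4m}\Big)n+\frac12,$$

then every design confuses two nonnegative signals, each with exactly $s$ positives of distinct loads. ∎

## IV. Conclusions

For spaced positives, the tolerable fraction of adjacent switch errors is $1/3$. Above $1/4$, a uniform guarantee costs as many tests as Boolean group testing, so quantitative results no longer give their usual saving.

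The construction is asymptotic, and its batch size is exponential in $\epsilon^{-2}$. Practical constants, a weaker condition on $\beta_{\min}$, and the behaviour at $\zeta=1/4$ remain open.

## Appendix: Proof of Theoretical Results

The lower bounds use the following terms. A site is *mobile* in a row if it has a neighbour with a different entry. Given sites $j\ne j'$ and a set $A$ of further sites, let $R$ be the set of rows in which the entries at $j$ and $j'$ differ. A row is *free* if $A$ contains both a mobile site with entry $0$ and a mobile site with entry $1$. Let $R'\subseteq R$ consist of the rows that are not free.

Lemma 1 shows that the binary signals $A\cup\{j\}$ and $A\cup\{j'\}$, if neither contains two neighbours, are confusable whenever

$$\text{every row of }R\text{ has a mobile site in }A\cup\{j,j'\}, \tag{4}$$

$$|R|+|R'|+1\le2r. \tag{5}$$

In proving Theorems 1(2) and 2 we may assume $\ell\ge w$, since increasing $\ell$ shrinks the signal class. We may also assume that $n$ is large, since distinct columns require $n\ge\log_2p$.

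### A. Proof of Theorem 1

**Proof of Result (1):** Number the three sites $1,2,3$. Let $m_a$ count the rows in which site $a$ differs from both others. Suppose that no two of the unit signals are confusable.

Columns $1$ and $2$ differ in $m_1+m_2$ rows. In each such row, swapping sites $1$ and $2$ under either signal equalizes the results. Hence $m_1+m_2\ge2r+1$. Likewise $m_2+m_3\ge2r+1$.

The signals at sites $1$ and $3$ are equalized by swapping $1,2$ under the first signal in the $m_1$ rows, and $2,3$ under the second in the $m_3$ rows. Hence $\max(m_1,m_3)\ge r+1$. Together these give $n\ge m_1+m_2+m_3\ge3r+2$.

**Proof of Result (2):** Apply Lemma 2 with $F=Q$, $\epsilon=\zeta-\zeta_Q$ and $\ell'=\ell+w$. It gives a centre $g$, sites $j,j'\in g+Q$ and a set $A$ of constant size satisfying (5). For large $s$, both signals lie in $\mathcal S(s,\ell)$.

In a row of $R$, one of the entries at $j,j'$ differs from the entry at $g$. That site is a neighbour of $g$, so it is mobile. Thus (4) holds, and the signals are confusable. ∎

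### B. Proof of Theorem 2

Let $B$ have no confusable pair of binary signals in $\mathcal S(s,\ell)$. Choose $\epsilon>0$ and an odd $m\ge3$ with $\frac{m+1}{4m}+\epsilon\le\zeta$. Let $F$ be the segment of $m$ sites starting at $0$ along the first axis, and put $\ell'=\ell+m$.

**Many pairs satisfy (5):** By Lemma 2 and averaging, we can fix a set $A$ of $K=O(1)$ sites, pairwise more than $\ell'$ apart, with the following property. At least $\epsilon p/4$ centres $g$ are more than $\ell'$ from $A$ and have a pair $j,j'\in g+F$ satisfying (5). Greedily select a set $Z$ of these centres, pairwise more than $\ell'$ apart, with

$$|Z|\ge\frac{\epsilon p}{4(2\ell'+1)^D}. \tag{6}$$

**Covering the rows of one pair:** Let $U(a)$ be the set of rows in which $a$ is mobile. Put $d=\lfloor(s-K-1)/m\rfloor$. Let $P$ be the largest number of columns of a $d$-disjunct matrix with $n$ rows. Suppose, for a contradiction, that $|Z|>m^2P$.

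Give each centre in $Z$ an independent uniform *type* in $F$. For $u\in F$, call $g\in Z$ *$u$-bad* if $U(g+u)$ is not contained in the union of at most $d$ sets $U(g'+u)$, where $g'\ne g$ ranges over the centres of type $u$.

The sets $U(g+u)$ of the $u$-bad centres of type $u$ form a $d$-disjunct matrix. There are therefore at most $P$ such centres. Whether $g$ is $u$-bad does not depend on its own type, so the expected number of all $u$-bad centres is at most $mP$. Summing over $u$, we find an assignment of types and a centre $g$ that is not $u$-bad for any $u$.

**Constructing a confusable pair:** Take the pair $j,j'$ belonging to $g$. For each $u\in F$, add to $A$ the at most $d$ sites $g'+u$ that cover $U(g+u)$. A centre $g'$ contributes at most one site, because it has only one type. The two enlarged signals are therefore spaced, and each has at most $K+md+1\le s$ positives.

Enlarging $A$ can only shrink $R'$, so (5) still holds. A row of $R$ is not constant on the segment $g+F$, so it belongs to some $U(g+u)$. One of the added sites is then mobile in that row. This gives (4), and Lemma 1 yields a contradiction.

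Hence $P\ge|Z|/m^2$. By (6) and the monotonicity of $t$, we obtain $n\ge t(\lfloor cs\rfloor,\lfloor cp\rfloor)$ for a small $c>0$. The last assertion follows from (2). ∎

### C. Proof of Theorem 3

**Choice of the design:** For Result (1), let $T$ be a $q^2s$-disjunct matrix with the fewest rows. It suits every $S$.

For Result (2), give $T$ i.i.d. Bernoulli$(1/(q^2s+1))$ entries. A row isolates a given site with probability at least $1/(e(q^2s+1))$. Thus $O(s\log p)$ rows suit a fixed $S$ with probability at least $1-1/p$.

Choose $h$, $L$ and $M$ as in Lemma 4, and put $\ell=L+12w$. With probability at least $1-1/p$, for all possible anchors and all $x\in X$ and $v\in V$,

$$\frac1M\sum_i\Big|\|\Psi_ix\|-\|x\|\Big|\le\frac\epsilon2\|x\|, \tag{7}$$

$$\frac1M\sum_i\|\Phi_iv-\Psi_i\bar v\|\le\frac{\epsilon^2\kappa}{80\sqrt{hq}}\|v\|. \tag{8}$$

Take $M$ large enough that the number $n_2$ of resolving pools also satisfies $n_1\le\epsilon n_2/2$. Since $\zeta_Q\le1/3$, at most a fraction $\zeta_Q-3\epsilon/4$ of the resolving pools is faulty.

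The total number of pools is $O(n_1+s\log(ep/s))$. In Result (1) this is $O(n_1)$, because a disjunct matrix gives distinct unions to all sets of at most $s$ columns.

**Correctness of the clusters:** After a swap, the entry at a site is the intended entry at that site or at a neighbour. So a positive $j$ is certainly in locating pool $i$ if $j\in T_i$, and certainly absent if $T_i\cap(j+Q_2)=\emptyset$. Nonnegativity and the isolating rows give

$$f(j)\ge\beta_j^*-\nu\quad(j\in S),\qquad f(a)\le\nu+\sum_{j\in S:\,a\in j+Q_2}\beta_j^*\quad(a\in\Gamma).$$

By spacing, the last sum has at most one term. Each cluster $C$ therefore contains exactly one positive $j$, lies in $j+Q_2$, and has $|\mu_C-\beta_j^*|\le\nu$. Every positive lies in a cluster, and distinct boxes are more than $L$ apart.

A nonzero element of $Q_2$ is a difference of two distinct elements of $Q$, so its colour is nonzero. Consequently *the positive is the only site of its local colour in its cluster*.

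Let $\beta^\circ$ be the placement on the true sites. The result of every correctly prepared pool $b$ is within $(s+1)\nu$ of $b\beta^\circ$. We show that Algorithm 1 maintains

$$\|\beta^\circ-\gamma\|\le\rho. \tag{9}$$

This holds initially. Assume it at the start of a round, and put $v=\beta^\circ-\gamma\in V$.

**Decoding the batches:** Let $e_i$ be the fraction of entries of $u_i-G\Psi_i\bar v$ with modulus above $\tau$. We have $\|Gy\|_\infty\le\sqrt{hq}\|y\|$ for every array $y$. By (8) and Markov's inequality, all but a fraction $\epsilon/4$ of the batches satisfy

$$\|G(\Phi_iv-\Psi_i\bar v)\|_\infty\le\epsilon\kappa\rho/20.$$

In those batches, only faulty pools contribute to $e_i$. Hence the average of the $e_i$ is at most $\zeta_Q-\epsilon/2$.

Call batch $i$ *right* if $\|\hat y_i-\Psi_i\bar v\|\le2\tau/\kappa$, and *wrong* otherwise. Always $\hat e_i\le e_i$, so $\alpha_i\ge1-e_i/\zeta_Q$. For a wrong batch, (3) gives $e_i+\hat e_i\ge2\zeta_Q$. Then $e_i\ge\zeta_Q$ and $-\alpha_i\ge1-e_i/\zeta_Q$. Summing,

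$$\frac1M\Big(\sum_{\rm right}\alpha_i-\sum_{\rm wrong}\alpha_i\Big)\ge\frac{\epsilon}{2\zeta_Q}\ge\frac{3\epsilon}2. \tag{10}$$

**Combining the batches:** Put $\Delta=\hat x-\bar v$, and compare the objective of Step 3 at $\hat x$ and at $\bar v$. The triangle inequality, (7), (10) and $0\le\alpha_i\le1$ give

$$\frac\tau\kappa\ge\frac1M\sum_{\rm right}\alpha_i\Big(\|\Psi_i\Delta\|-\frac{4\tau}\kappa\Big)-\frac1M\sum_{\rm wrong}\alpha_i\|\Psi_i\Delta\|\ge\epsilon\|\Delta\|-\frac{4\tau}\kappa.$$

Thus $\|\Delta\|\le5\tau/(\epsilon\kappa)$.

**Rounding and termination:** We have $\bar\gamma+\hat x=\overline{\beta^\circ}+\Delta$. If Step 4 selects a wrong site in $C$, it selects a wrong colour, which forces $\|\Delta_C\|\ge\mu_C/\sqrt2$. The placement error on that cluster is $\sqrt2\mu_C\le2\|\Delta_C\|$. The total new error is therefore at most $10\tau/(\epsilon\kappa)$, which proves (9).

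The update of $\rho$ is

$$\rho\ \mapsto\ \frac\rho2+\frac{10(s+1)\nu}{\epsilon\kappa}.$$

For large $C_0$, its fixed point is at most $\min_C\mu_C$. The loop therefore ends after $O(\log(2s\beta_{\max}/\beta_{\min}))$ rounds. At that point (9) excludes any misplaced load, so $\gamma=\beta^\circ$. ∎

### D. Proof of Corollary 1

Use the random matrix $T$ above with a sufficiently large multiple of $s^2\log p$ rows. By Chernoff's inequality and a union bound over sites and supports, we can fix $T$ so that every site has at least $20s\log p$ isolating rows for every $S$. Fix resolving pools satisfying (7) and (8).

With probability at least $1-p^{-2}/2$, we have $\|\eta\|_\infty=O(\sigma\sqrt{\log p})$. Theorem 3 then recovers $S$.

Re-estimate each $\beta_j^*$ by averaging the pools that isolate $j$. These pools read $\beta_j^*+\eta_i$ whatever swaps occur, and different positives use disjoint sets of pools. For the averages formed with the true $S$ and any fixed binary row $\bar b$, the error $\bar b(\hat\beta-\beta^*)$ is centred Gaussian with variance at most $\sigma^2/(20\log p)$.

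There are at most $nqp$ candidate rows in total. With probability at least $1-p^{-2}/2$, all their errors have modulus at most $\sigma$. If also $|\eta_i|<k\sigma$, the true row has APE below $(k+1)\sigma$. Every candidate differing from it on $S$ has APE above $(k+1)\sigma$. A union bound completes the proof. ∎

### E. Proof of Theorem 4

For $j<j'$ in $[s]$, define $\beta_j=3/2$, $\beta_{j'}=1/2$ and $\beta_a=s+1-a$ at the other sites of $[s]$. All remaining loads are zero. Obtain $\beta'$ by exchanging the loads at $j$ and $j'$. For a row $b$, we have $b\beta-b\beta'=b_j-b_{j'}$.

**Every row can be equalized:** If $b_j\ne b_{j'}$, there is $a\in[j,j'-1]$ with $(b_a,b_{a+1})=(b_j,b_{j'})$. If neither or both of $a,a+1$ lie in $\{j,j'\}$, then $\beta_{a+1}-\beta_a=-1$, and swapping these sites under $\beta$ equalizes the results. Otherwise, swap them under both signals. This makes the entries at $j$ and $j'$ equal.

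**Counting the swaps:** Call a row *busy* if it changes value at least six times along $[s]$. Such a row has an ascent and a descent touching neither $j$ nor $j'$. It can therefore be equalized by one swap under whichever signal we choose. Divide the busy rows with $b_j\ne b_{j'}$ evenly between the signals.

Choose a uniform window of $m$ consecutive sites in $[s]$, and a uniform pair $j<j'$ in it. As in Lemma 2, a busy row separates the pair with probability at most $(m+1)/(2m)$. Any other row does so with probability at most $5m/(s-m+1)\le1/4$.

The larger of the two numbers of faulty rows thus has expectation at most $\frac{m+1}{4m}n+\frac12\le r$. Some pair is therefore confusable. ∎

### F. Lemmas

**Lemma 1.** Suppose that neither $A\cup\{j\}$ nor $A\cup\{j'\}$ contains two neighbours. If (4) and (5) hold, these two binary signals are confusable.

**Proof of Lemma 1:** Consider a row of $R$, say with $b_j=1$ and $b_{j'}=0$. The first signal reads one more than the second.

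If the mobile site given by (4) has entry $1$, it lies in $A\cup\{j\}$, and a swap lowers the first result by one. If it has entry $0$, it lies in $A\cup\{j'\}$, and a swap raises the second result by one. In a free row both options are available. Dividing the free rows evenly, each signal uses at most

$$|R'|+\lceil(|R|-|R'|)/2\rceil\le r$$

faulty rows. ∎

**Lemma 2.** Let $F\subset\mathbb Z^D$ be connected under the neighbour relation and have odd size $m\ge3$. Suppose that $\frac{m+1}{4m}+\epsilon\le\zeta\le1$ and $n\ge6/\epsilon$, and put $K=\lceil4mq/\epsilon\rceil$. Choose a uniform centre $g$ and a uniform pair of distinct sites $j,j'\in g+F$. Independently, let $A$ consist of $K$ independent uniform sites.

For fixed $\ell'$ and large $p$, the following event has probability at least $\epsilon/4$: inequality (5) holds, and $g$ and the $K$ sites are pairwise more than $\ell'$ apart.

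**Proof of Lemma 2:** A row with $a$ ones on $g+F$ separates the pair with probability

$$\frac{2a(m-a)}{m(m-1)}\le\frac{m+1}{2m}.$$

Now let $\lambda$ be the fraction of mobile sites in a fixed row. If the row lies in $R$, then $g+F$ contains a mobile site, an event of probability at most $m\lambda$.

Each mobile site has a mobile neighbour with the opposite entry, and each site has $q-1$ neighbours. The mobile sites of either entry therefore make up a fraction at least $\lambda/q$ of all sites. By independence, the row lies in $R'$ with probability at most $2m\lambda e^{-K\lambda/q}\le2mq/K$. Hence

$$E\,\frac{|R|+|R'|+1}2\le\Big(\zeta-\frac{3\epsilon}4\Big)n+\frac12\le r-\frac{\epsilon n}2.$$

By Markov's inequality, (5) has probability at least $\epsilon/2$. The spacing condition fails with probability $O(1/p)$. ∎

**Lemma 3.** There is $\kappa=\kappa(h,q)>0$ for which (3) holds.

**Proof of Lemma 3:** Take $y\in Y\setminus\{0\}$ and a bucket in which $y$ is nonzero. Consider a uniform row of $G$, and condition on its subsets in all other buckets.

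Adjoin a dummy colour of value zero. The remaining subset then corresponds to a uniform subset of half of the $q+1$ colours. Since the bucket sums to zero, we can select three colours with distinct values: a positive one, a negative one and the dummy.

The subset contains all or none of these three with probability $(q-3)/(4q)$. Otherwise, given its other members, there are three equally likely choices, and their sums are distinct. The entry of $Gy$ therefore vanishes with probability at most

$$\frac{q-3}{4q}+\frac13\Big(1-\frac{q-3}{4q}\Big)=\frac{q-1}{2q}=1-2\zeta_Q.$$

The corresponding order statistic of the moduli of $Gy$ is continuous and positive on the unit sphere of $Y$. Let $\kappa$ be its minimum. ∎

**Lemma 4.** Let $h=\lceil128/\epsilon^2\rceil$, and let $L$ and $C_2$ be sufficiently large constants. Suppose that $N\ge L$ and $M\ge C_2s\log(ep/s)$. With probability at least $1-1/p$, inequalities (7) and (8) hold for every set of at most $s$ anchors whose boxes are more than $L$ apart.

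**Proof of Lemma 4:** Fix the anchors and unit vectors $x\in X$ and $v\in V$, and consider one batch. No block meets two boxes. Given the origin, the labels in different boxes are therefore independent, and each single label is uniform.

**Expectation in (7):** Write $\Psi x=\sum_C\xi_C$. The vectors $\xi_C$ are independent, have mean zero, and satisfy $\|\xi_C\|=\|x_C\|$. Two of them are orthogonal unless they share a bucket, which has probability $1/h$. Thus

$$E(\|\Psi x\|^2-1)^2=2\sum_{C\ne C'}E\langle\xi_C,\xi_{C'}\rangle^2\le\frac2h.$$

It follows that $E\big|\|\Psi x\|-1\big|\le\epsilon/8$.

**Expectation in (8):** Call a box *cut* if a block boundary, including the seam at the origin, passes through it. This has probability at most $16Dw/L$. An uncut box contributes nothing to $\Phi v-\Psi\bar v$, because $\chi$ is a homomorphism.

Given the origin, the contributions of the cut boxes are independent. They have mean zero, since $v$ sums to zero on each box. Their norms are at most $2\|v_C\|_1=O(\|v_C\|)$, where $v_C$ is the restriction of $v$ to the box. Hence $E\|\Phi v-\Psi\bar v\|^2=O(1/L)$.

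Let $\delta$ be the coefficient on the right of (8). Choose $L$ so that $E\|\Phi v-\Psi\bar v\|\le\delta/4$.

**Uniformity:** By the bounded differences inequality, applied given the origin, both norms are sub-Gaussian with constants depending only on $Q$. The averages in (7) and (8) are therefore at most $\epsilon/4$ and $\delta/2$, except with probability $2e^{-c'M}$ for a constant $c'>0$ [17].

Take an $\epsilon/8$-net of the unit sphere of $X$ and a $1/2$-net of the unit sphere of $V$. Both can have size $e^{O(s)}$, and there are at most $(ep/s)^s$ sets of anchors. For large $C_2$, a union bound covers all net points with probability at least $1-1/p$.

The left side of (8) is a seminorm, so its supremum on the sphere is at most twice its maximum on the net. This proves (8). If $\omega$ is the supremum of the left side of (7) on the sphere, the triangle inequality gives $\omega\le\epsilon/4+(1+\omega)\epsilon/8$. Hence $\omega\le\epsilon/2$. ∎
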